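# On variance estimation in nonparametric regression when the design is a random grid

Claude

*Autonomous unpublished manuscript*

**Summary.** We study estimation of a constant noise variance from $N=n^d$ observations on a Cartesian grid whose $n$ levels in each coordinate are drawn independently at random. The signal has known Hölder smoothness $\alpha$. The design densities are unknown, bounded away from zero and Hölder continuous of order $1/2$. On an equidistant grid the best rate is $N^{-2\alpha/d}$ when $d>4\alpha$. We determine the minimax rate on a random grid up to a factor $N^{o(1)}$, for all $\alpha$ and $d\ge 4\alpha$. It is strictly faster whenever $d>4\alpha$, and it is the square of the equidistant rate once $d\ge 8\alpha+\lceil\alpha\rceil$. The optimal exponent is attained by weighted averages of squared mixed differences. We also find the best exponent of non-negative quadratic estimators. For every $\alpha>1$ it is strictly smaller in a range of dimensions. The minimax lower bound holds already for normal errors and known design densities.

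## 1. Introduction

Consider the regression model

$$Y_{\mathbf i}=g(X_{1,i_1},\ldots,X_{d,i_d})+\varepsilon_{\mathbf i},\qquad \mathbf i\in\{1,\ldots,n\}^d, \tag{1}$$

with $N=n^d$ observations, where the error variance $\sigma^2$ is to be estimated. Difference-based estimators remove the signal $g$ by local contrasts and average the squares of these contrasts. They go back to von Neumann (1941) and were optimized for $d=1,2$ by Hall et al. (1990, 1991). Munk et al. (2005) treated grids of arbitrary dimension. They showed that the bias of the classical schemes, which is of order $N^{-2/d}$, is no longer negligible for $d\ge4$, and they used polynomial schemes to reduce it. For $\alpha$-Hölder signals on an equidistant grid, the minimax root mean squared error is of order $\max(N^{-1/2},N^{-2\alpha/d})$ (Wang et al. (2008); Cai et al. (2009)).

Faster rates are possible when the $N$ design points are independent, because some of them then lie unusually close together. Robins et al. (2008) obtained the rate $N^{-4\alpha/(4\alpha+d)}$ for $d>4\alpha$, under a smoothness condition on the design density if $\alpha>1$. Shen et al. (2020) proved this rate to be minimax for $d=1$. For rough design densities and $\alpha>1$, Dobriban et al. (2026) and Aronow and Lopatto (2026) attained $N^{-2(\alpha+1)/(d+4)}$. The latter authors showed that this exponent is optimal when the error law may depend on the covariate.

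These results do not cover a grid with random levels $X_{k,i}$ when $d\ge2$. This is the full factorial design in which $n$ values of each factor are sampled and all combinations are observed. Munk et al. (2005) remark after their Theorem 4 that their bias expansion extends to such grids. To our knowledge, the best possible rate has not been determined. The design differs from an independent one in two ways. A single pair of close levels produces $n^{d-1}$ pairs of close observations. On the other hand, the design contains only $dn$ random variables, which limits the extent to which a bias can be averaged out over it.

We show that for $d\ge4\alpha$, and under the conditions of Section 2, the minimax root mean squared error is $n^{-\rho+o(1)}$. The exponent $\rho$ is the value of a linear programme, which we solve. For Lipschitz signals and for signals with Lipschitz gradient, respectively,

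$$\rho=\min\Big\{\frac{2(d+1)}5,\ 4\Big\}\quad(d\ge4),\qquad\quad \rho=\min\Big\{\frac{4(d+1)}9,\ \frac{16d+40}{41},\ 8\Big\}\quad(d\ge8). \tag{2}$$

The corresponding exponents on the equidistant grid are $2$ and $4$. Thus for Lipschitz signals and $d\ge9$ the rate $N^{-2/d}$ of Munk et al. (2005) improves to $N^{-4/d}$, and no further power of $N$ can be gained.

Section 2 treats estimators with non-negative weights. Section 3 contains the optimal estimator and the lower bound for all estimators, and Section 4 compares the rates. The proofs are collected in an Appendix.

## 2. Difference estimators with non-negative weights

Write $\alpha=m+\theta$ with an integer $m\ge0$ and $0<\theta\le1$, and let $r=m+1=\lceil\alpha\rceil$. Let $\mathcal G$ be the class of functions on $\mathbb R^d$ whose partial derivatives of order at most $m$ are bounded by $1$, and whose derivatives of order $m$ are $\theta$-Hölder with constant $1$.

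In model (1) we assume that the $X_{k,i}$ are independent and that $X_{k,i}$ has a density $f_k$ on $[0,1]$. For a fixed constant $C_f\ge1$,

$$C_f^{-1}\le f_k(x)\le C_f,\qquad |f_k(x)-f_k(y)|\le C_f|x-y|^{1/2},\qquad x,y\in[0,1]. \tag{3}$$

The errors are i.i.d. and independent of the grid, with

$$E[\varepsilon_{\mathbf i}]=0,\qquad E[\varepsilon_{\mathbf i}^2]=\sigma^2,\qquad E[\varepsilon_{\mathbf i}^4]\le3. \tag{4}$$

The risk of an estimator is $\mathcal R_n(\hat\sigma^2)=\sup\{E(\hat\sigma^2-\sigma^2)^2\}^{1/2}$. The expectation is over the grid and the errors, and the supremum is over $g\in\mathcal G$ and all laws satisfying (3) and (4). In particular, $g$ does not depend on the realized grid.

We assume throughout that $d\ge4\alpha$, so that $r\le d$. Smoother signals are covered by Remark 1. All bounds are for sufficiently large $n$.

**Definition 1.** *A non-negative quadratic estimator is a form $Y'AY$, where $A$ is positive semidefinite, has trace one and may depend on the grid.*

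This class contains the generalized difference estimators of Munk et al. (2005) with non-negative weights, including schemes of any length that are adapted to the design. It also contains normalized residual sums of squares of linear smoothers, such as the estimator of Hall and Marron (1990) with a bandwidth that does not depend on $Y$.

Both of our estimators have the form

$$\hat\sigma^2=\frac{Y'AY}{\operatorname{tr}A},\qquad A=A_1\otimes\cdots\otimes A_r\otimes(I_n/n)^{\otimes(d-r)}, \tag{5}$$

with $\hat\sigma^2=0$ if $\operatorname{tr}A=0$. Each $A_k$ is a weighted sum of matrices $(e_i-e_j)(e_i-e_j)'$, where the $e_i$ are the unit vectors of $\mathbb R^n$. Hence (5) is a weighted average of squared mixed first differences over the $2^r$ corners of a box. Only the weights depend on the design.

For $a\in[0,1]^r$ we use about $n^{a_k}$ close pairs of levels in coordinate $k$. Their distance is of order $n^{a_k-2}$. Put $s_j=a_1+\cdots+a_j$, $s_0=0$, and

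$$v(a)=\frac{d-r+s_r}{2},\qquad \beta_+(a)=4\alpha-2\theta a_r-2s_m,\qquad \rho_+=\max_{a\in[0,1]^r}\min\{v(a),\beta_+(a)\}.$$

Here $n^{-v(a)}$ will be the order of the stochastic error and $n^{-\beta_+(a)}$ that of the bias.

A *gap* is the interval between two neighbouring levels of one coordinate. For a maximizing $a$, let $q_k=\lceil n^{a_k}/2\rceil$. Define $\hat\sigma_+^2$ by (5) with $A_k=(2q_k)^{-1}\sum(e_i-e_j)(e_i-e_j)'$, where the sum is over the pairs of end points of the $q_k$ shortest gaps in coordinate $k$.

**THEOREM 1.** *Let $d\ge4\alpha$ and assume (1), (3) and (4). Then*

$$\rho_+=\min\Big\{\frac d2,\ \frac{2(d+\alpha)}5,\ \frac{4\alpha+2\theta(d-r)}{1+4\theta},\ 4\alpha\Big\}. \tag{6}$$

*(a) We have $\mathcal R_n(\hat\sigma_+^2)\le Cn^{-\rho_+}$.*

*(b) For every $\epsilon>0$ and all large $n$, every non-negative quadratic estimator has risk at least $n^{-\rho_+-\epsilon}$.*

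**REMARK 1.** For $\alpha=d/4$ we have $\rho_+=d/2$. If $\alpha>d/4$, then $\mathcal G$ is contained in a multiple of the class with smoothness $d/4$, and the radius of the class affects only constants. Hence the $\sqrt N$-rate is attained for all $\alpha\ge d/4$.

## 3. The minimax exponent

With non-negative weights every box adds to the bias. With weights of both signs, the contributions of a signal that is smooth at the scale of the pairs can cancel in expectation over the design. They do not cancel on the realized grid, however. Averaging over $n^{a_k}$ pairs reduces them only by the factor $n^{-a_k/2}$. This leads to

$$\beta_j(a)=4\alpha-2(\alpha-j)a_{j+1}-\tfrac32s_j,\qquad j=0,\ldots,m,$$

$$\rho=\max_{a\in[0,1]^r}\ \min\{v(a),\beta_0(a),\ldots,\beta_m(a)\}. \tag{7}$$

Let $\varphi$ be an even real Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $K(x)=5\varphi(5x)$, and write $K_h=h^{-1}K(\cdot/h)$ and $\varphi_h=h^{-1}\varphi(\cdot/h)$. For a maximizer $a$ of (7) and a constant $L\ge1$, define $\hat\sigma_K^2$ by (5) with

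$$A_k=\frac1{n(n-1)}\sum_{i<j}K_{h_k}(X_{k,i}-X_{k,j})\,(e_i-e_j)(e_i-e_j)',\qquad h_k=Ln^{a_k-2}.$$

Kernel-weighted squared differences were used by Müller et al. (2003) and Shen et al. (2020), and $K$ is a flat-top kernel in the sense of Politis and Romano (1999). The idea of cancelling a bias by averaging over the design underlies the estimators of Robins et al. (2008). Here it is applied to mixed differences, with a separate bandwidth for each coordinate, and no density has to be estimated.

**THEOREM 2.** *Let $d\ge4\alpha$ and assume (1), (3) and (4). For every $p>0$ there are constants $L$ and $C$ such that, uniformly over the model,*

$$P\big(|\hat\sigma_K^2-\sigma^2|>Cn^{-\rho}\big)\le p .$$

*A truncated median of $O(\log n)$ such estimators, computed on disjoint subgrids, has risk at most $C(n/\log n)^{-\rho}$.*

The next theorem shows that no estimator has a better exponent.

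**THEOREM 3.** *Let $d\ge4\alpha$. In model (1) let the errors be normal, and let $f_1,\ldots,f_d$ be any known bounded densities on $[0,1]$. Then for every $\epsilon>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\sigma^2}\ \sup_{g\in\mathcal G,\ 1/2\le\sigma^2\le1}P\big(|\hat\sigma^2-\sigma^2|\ge n^{-\rho-\epsilon}\big)\ge\frac12,$$

*where the infimum is over all estimators. Consequently, under (3) and (4), $\inf_{\hat\sigma^2}\mathcal R_n(\hat\sigma^2)=n^{-\rho+o(1)}$.*

Lower bounds in this area usually rest on a random signal that imitates white noise, as in Wang et al. (2008) and Shen et al. (2020). Here that device accounts only for the constraint $\beta_0$, because close hyperplanes of the grid expose the imitation.

We therefore add Gaussian fields at several scales whose local covariance matrices are themselves random. Each such matrix is shared by a whole slab of the grid. The discrepancy on a close pair of hyperplanes can then be absorbed by a small shift of one matrix. This leaves discrepancies on the intersections with other close hyperplanes, and these are absorbed in turn.

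Bumps whose squares sum to one, and covariance corrections built from cardinal polynomials, also occur in Aronow and Lopatto (2026). Shifting a smooth prior is the idea behind the van Trees inequality (Gill and Levit (1995)).

To state the solution of (7), put for $j=0,\ldots,r$

$$w_j=\frac23\Big\{1-\prod_{i=0}^{j-1}\Big(1-\frac3{4(\alpha-i)}\Big)\Big\},\qquad \rho_j=\frac{d-j+4\alpha w_j}{2+w_j}.$$

In particular, $\rho_0=d/2$ and $\rho_1=2\alpha(d+1)/(4\alpha+1)$.

**THEOREM 4.** *If $\theta\ge3/4$, and in particular for integer $\alpha$, then $\rho=\min\{\rho_0,\ldots,\rho_r,4\alpha\}$. If $\theta<3/4$, then*

$$\rho=\min\Big\{\rho_0,\ldots,\rho_m,\ \ \alpha+\frac{3(d-m)-4\theta}8,\ \ \frac{4\alpha+2\theta(d-r)}{1+4\theta},\ \ 4\alpha\Big\}.$$

**EXAMPLE 1.** For $\alpha\le1$ we have $\beta_0=\beta_+$, so that $\rho=\rho_+=\min\{2\alpha(d+1)/(4\alpha+1),4\alpha\}$. The optimal exponent is then attained by von Neumann's estimator restricted to the closest pairs of hyperplanes in one direction. For $d=1$ we recover the exponent $4\alpha/(4\alpha+1)$ of Shen et al. (2020). For $\alpha=2$ we find $w_1=1/4$ and $w_2=9/16$, which gives the second formula in (2).

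## 4. A comparison of rates

Let $d>4\alpha$ throughout this section.

### 4.1. Comparison between designs

Taking all $a_k$ equal gives

$$\rho\ \ge\ 2\alpha\Big(1+\min\Big\{1,\frac{d-4\alpha}{4\alpha+r}\Big\}\Big).$$

This exceeds the exponent $2\alpha$ of the equidistant grid. The rate of Robins et al. (2008) for $n^d$ independent points has the exponent $2\alpha\{1+(d-4\alpha)/(4\alpha+d)\}$. For $d\ge2$ we have $r<d$, so $\rho$ is strictly larger than this as well.

The equality $v(a)=d/2$ forces $a=(1,\ldots,1)$, and then $\beta_0(a)=2\alpha<d/2$. Hence $\rho<d/2$, and a random grid does not move the threshold for the $\sqrt N$-rate. At the other end, $\rho=4\alpha$ forces $a=0$. It therefore holds exactly when $d\ge8\alpha+r$.

### 4.2. Comparison between estimators

Let $\alpha>1$ and $4\alpha<d<4\alpha+5m$. Take $a_r=1$ and $a_1=\cdots=a_m=x$, where $x=1-(d-4\alpha)/(5m)\in(0,1)$. Then $v(a)=\beta_+(a)=2(d+\alpha)/5$. Moreover, $\beta_m=\beta_++mx/2$, and $\beta_j\ge\beta_++2\theta(1-x)$ for $j<m$. A small increase of $x$ shows that

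$$\rho>2(d+\alpha)/5\ge\rho_+ .$$

In these dimensions every non-negative quadratic estimator loses a power of $N$. Table 1 gives the exponents for $\alpha=2$. The gain from signed weights is small compared with the gain from selecting close levels.

**Table 1.** Exponents of $1/n$ in the root mean squared error for $\alpha=2$

| $d$ | 8 | 9 | 10 | 12 | 15 | 18 |
|---|---|---|---|---|---|---|
| Equidistant grid | 4 | 4 | 4 | 4 | 4 | 4 |
| Independent points, rate of Robins et al. (2008) | 4 | 4.24 | 4.44 | 4.80 | 5.22 | 5.54 |
| Random grid, non-negative estimators ($\rho_+$) | 4 | 4.40 | 4.80 | 5.60 | 6.80 | 8 |
| Random grid, all estimators ($\rho$) | 4 | 4.44 | 4.88 | 5.66 | 6.83 | 8 |

## 5. Conclusions

When $d>4\alpha$, the unequal gaps of a random grid allow a polynomially better estimate of the variance than an equidistant grid does. Mixed first differences over close levels realize most of this gain in Table 1. With signed weights they attain the minimax exponent.

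Our results determine exponents, and they leave open the factor $n^{o(1)}$ between the bounds. The estimators use $\alpha$, and we have not studied their behaviour in small samples. The Hölder condition in (3) enters only Theorem 2. Without it, our results place the minimax exponent between $\rho_+$ and $\rho$.

## 6. Appendix: Proofs

The constants $C$ and $c_0>0$ may change from line to line and do not depend on $n$. Matrix norms are Frobenius norms, and $\mathbf g$ denotes the vector of values of $g$ on the grid.

For a symmetric matrix $A$ let $\nu(A)=\sum_i(\sum_j|A_{ij}|)^2$. This quantity is multiplicative under Kronecker products, and $\nu(I_n/n)=1/n$. By (4) and $|g|\le1$,

$$E\big[(Y'AY-\sigma^2\operatorname{tr}A-\mathbf g'A\mathbf g)^2\,\big|\,X\big]\le C(\|A\|^2+\|A\mathbf g\|^2)\le C\nu(A). \tag{8}$$

Let $\Delta_k$ take the difference between the values $x_k$ and $y_k$ of the $k$th argument. Integrating $\partial_1\cdots\partial_mg$ gives

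$$|\Delta_1\cdots\Delta_rg|\le|x_r-y_r|^\theta\prod_{k\le m}|x_k-y_k|. \tag{9}$$

**Proof of Theorem 1(a) and of (6).** We have $\operatorname{tr}A_k=1$ and $\nu(A_k)\le8/q_k$. Hence the right-hand side of (8) is at most $Cn^{-2v(a)}$.

Let $\gamma_k$ be the length of the $q_k$th shortest gap in coordinate $k$. By the quantile transformation, $\gamma_k$ is at most $C_f$ times the $(q_k+2)$th smallest of $n+1$ uniform spacings. These spacings have the law of $\xi_i/\sum_l\xi_l$, where the $\xi_i$ are independent standard exponential variables, and the ratios are independent of the sum. The order statistic $\xi_{(q)}$ has the law of $\sum_{i\le q}\xi_i/(n+2-i)$. It follows that $(E\gamma_k^4)^{1/4}\le Cq_k/n^2\le Cn^{a_k-2}$.

By (9), $0\le\mathbf g'A\mathbf g\le\gamma_r^{2\theta}\prod_{k\le m}\gamma_k^2$. The $\gamma_k$ are independent, so this has $L^2$ norm at most $Cn^{-\beta_+(a)}$. This proves (a).

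For $\lambda\ge0$, the maximum of $s_r$ under $2\theta a_r+2s_m\le\lambda$ is found by increasing $a_r$ first. It equals

$$s_+(\lambda)=\min\{\lambda/(2\theta),\ \lambda/2+1-\theta,\ r\}.$$

Now $\rho_+$ is the largest $y\le4\alpha$ with $2y\le d-r+s_+(4\alpha-y)$, which gives (6). □

**Proof of Theorem 2.** *Step 1: one coordinate.* We drop the index $k$, extend $f$ by zero and put $\tilde f=f*\varphi_h$. For a bounded function $F$ of $(x,y)$ define

$$UF=\frac1{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j)F(X_i,X_j),\qquad TF=\iint K_h(x-y)F(x,y)\tilde f(x)\tilde f(y)\,dx\,dy,$$

and let $W=U-T$. Suppose that $F$ takes values in a separable Hilbert space and satisfies $\|F(x,y)\|\le(1+|x-y|/h)^2$. We claim that, with $C$ independent of $L$,

$$\|TF\|\le C,\qquad E\|WF\|^2\le C\{(n^2h)^{-1}+n^{-1}+h\}. \tag{10}$$

The function $\bar K(x)=(1+|x|)^2|K(x)|$ is bounded and integrable, and $\tilde f$ is bounded in $L^1$ and in $L^\infty$. This gives the first bound.

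The summands of $UF$ are bounded in norm by $\bar K_h(X_i-X_j)$, and summands with disjoint indices are independent. Furthermore,

$$E\bar K_h(X_1-X_2)^2\le C/h,\qquad E[\bar K_h(X_1-X_2)\bar K_h(X_1-X_3)]\le C.$$

So the variance of $UF$ is at most $C\{(n^2h)^{-1}+n^{-1}\}$. By (3), $\|f-f(\cdot-y)\|_1\le C|y|^{1/2}$ for all $y$. Hence $\|E[UF]-TF\|\le C\|f-\tilde f\|_1\le Ch^{1/2}$, and (10) follows.

For $h=h_k$ and fixed $L$, the second bound in (10) is $O(n^{-a_k})$. The same two moment bounds show that $E\nu(A_k)\le Cn^{-a_k}$.

Next let $u$ and $w$ be bounded continuous functions on $\mathbb R$, and put $\tilde u=u*\varphi_h$. By symmetry,

$$T[\Delta\tilde u\,\Delta w]=2\int w\tilde f\,\{\tilde u\,(K_h*\tilde f)-K_h*(\tilde u\tilde f)\}=0.$$

Indeed, $\tilde f$ and $\tilde u\tilde f$ are integrable with spectrum in $[-4/h,4/h]$, where the Fourier transform of $K_h$ equals $1$. Consequently,

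$$T[(\Delta u)^2]=T[\{\Delta(u-\tilde u)\}^2]. \tag{11}$$

*Step 2: the signal.* The number $2^r\mathbf g'A\mathbf g$ is the average of $U_1\cdots U_r[(\Delta_1\cdots\Delta_rg)^2]$ over the grid values of the last $d-r$ arguments. These values are independent of $U_1,\ldots,U_r$, so we may fix them. We use the identity

$$U_1\cdots U_r=\sum_{j=0}^mW_1\cdots W_j\,T_{j+1}\,U_{j+2}\cdots U_r+W_1\cdots W_r. \tag{12}$$

Let $P_k$ denote convolution with $\varphi_{h_k}$ in the $k$th argument. By (11) and Fubini's theorem, $g$ may be replaced by $g-P_{j+1}g$ in the $j$th term of (12). The function $\varphi$ has integral one and all its moments of positive order vanish. Taylor's formula therefore gives

$$\|(I-P_{j+1})\partial_1\cdots\partial_jg\|_\infty\le Ch_{j+1}^{\alpha-j},$$

and hence

$$|\Delta_1\cdots\Delta_r(g-P_{j+1}g)|\le Ch_{j+1}^{\alpha-j}\prod_{k\le j}|x_k-y_k|.$$

Apply (10) to one coordinate at a time. At each stage the Hilbert space is the $L^2$ space of the levels already treated, which are independent of the remaining ones. Each $W_k$ contributes a factor $Cn^{-a_k/2}$, and each $T_k$ or $U_k$ contributes a constant. The $j$th term of (12) thus has $L^2$ norm at most

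$$Ch_{j+1}^{2(\alpha-j)}\prod_{k\le j}h_k^2\,n^{-a_k/2}\le Cn^{-\beta_j(a)}.$$

By (9), the last term of (12) satisfies the bound for $j=m$. Together with (8) and $E\nu(A)\le Cn^{-2v(a)}$, this yields

$$E(Y'AY-\sigma^2\operatorname{tr}A)^2\le Cn^{-2\rho}. \tag{13}$$

*Step 3: the denominator.* We have $\operatorname{tr}A_k=U_k1$ and $T_k1=\int\tilde f_k^2\ge1-o(1)$. By (10), $P(\operatorname{tr}A_k<1/2)\le C/L+o(1)$, with $C$ independent of $L$. Choose $L$ so large that $\operatorname{tr}A\ge2^{-r}$ with probability at least $1-p/2$. The first assertion follows from (13) and Markov's inequality.

For the second, split $\{1,\ldots,n\}$ into $Q=\lceil8d\log n\rceil$ disjoint groups of size $\lfloor n/Q\rfloor$, discarding any remaining indices. The $Q$ subgrids on which all $d$ indices belong to the same group are independent copies of model (1). Compute the estimator with $p=1/4$ on each of them, take the median and truncate it to $[0,2]$. By Hoeffding's inequality, the error exceeds $C(n/\log n)^{-\rho}$ with probability at most $e^{-Q/8}\le n^{-d}\le n^{-2\rho}$. Since $\sigma^2\le2$, the risk bound follows. □

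**Preparations for the lower bounds.** From now on we use only that the densities are bounded. Fix an integer $J\ge4$, on which constants may depend, and put

$$\eta=1/J,\qquad \mathcal B=\{-\eta,0,\eta,\ldots,1-\eta\},\qquad \omega_b=n^{b-2},\qquad \tau_b=\omega_b^\alpha/\log n .$$

A gap is *short* if its length is less than $2\omega_{1-\eta}$. Its *grade* is then the least $c\in\mathcal B$ for which the length is less than $2\omega_c$. A *cluster* is a maximal run of levels joined by short gaps, and its *type* is the list $\mathbf c$ of the grades of these gaps. A single level has the empty type. For any list of grades, with repetitions counted, put

$$|\mathbf c|=\sum_{c\in\mathbf c}(1-c),\qquad G(\mathbf c,b)=\sum_{c\in\mathbf c,\ c\le b}\{2(b-c)+c/2\}.$$

**LEMMA 1.** *With probability tending to one, the following holds in every coordinate. No gap has grade $-\eta$, every cluster has at most $J$ gaps, and for every $\mathbf c$ there are at most $n^{1+\eta-|\mathbf c|}$ clusters of type $\mathbf c$.*

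*Proof.* For $q\le J+1$, the expected number of runs of $q$ consecutive gaps with grades $\mathbf c=(c_1,\ldots,c_q)$ is at most $Cn^{q+1}\prod_l\omega_{c_l}=Cn^{1-|\mathbf c|}$. For a single gap of grade $-\eta$, and for any $J+1$ short gaps, we have $|\mathbf c|\ge1+\eta$. There are finitely many lists to consider, so Markov's inequality gives all three assertions. □

We call a grid with these properties *typical*, and we consider only types with at most $J$ entries, all non-negative. For a list $\mathbf c$ of non-negative grades, let $a(\mathbf c)\in[0,1]^r$ consist of its $r$ smallest entries in increasing order, completed by ones if necessary. Then

$$d-|\mathbf c|\le2v(a(\mathbf c)). \tag{14}$$

Let $D=3(J+1)$. Choose a smooth function $\psi$ that equals $1$ on $[0,3]$ and is supported in $[-1,4]$, and put $\Psi(u)=\psi(u)(1,u,\ldots,u^{D-1})'$. For $l\in\mathcal I_b=\{-1,\ldots,\lceil1/\omega_b\rceil+1\}$, let $\Phi_{k,b,l}$ be the $n\times D$ matrix with rows $\Psi(X_{k,i}/\omega_b-l)'$.

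A symmetric $n\times n$ matrix $B$ with entries in $[-1,1]$ is called a *$(\mathbf c,b)$-matrix* for coordinate $k$ if $B_{ij}\ne0$ implies that $i\ne j$, that $|X_{k,i}-X_{k,j}|<2\omega_b$, and that the cluster containing these two levels has type $\mathbf c$. It is then also a $(\mathbf c,b')$-matrix for every $b'\ge b$ in $\mathcal B$.

**LEMMA 2.** *On a typical grid the following holds for all $k$ and $b\in\mathcal B$.*

*(i) Each interval $[(l-1)\omega_b,(l+4)\omega_b]$ contains at most $D$ levels. If $X_{k,i}\in[l\omega_b,(l+3)\omega_b]$ with $l\in\mathcal I_b$, and its cluster has type $\mathbf c$, then $e_i=\Phi_{k,b,l}\,p_{l,i}$ for a vector with*

$$\|p_{l,i}\|\le C\prod_{c\in\mathbf c,\ c\le b}n^{b-c+\eta}.$$

*(ii) Every $(\mathbf c,b)$-matrix satisfies $\|B\|^2\le Cn^{1+\eta-|\mathbf c|}$. It can be written as $B=\sum_l\Phi_{k,b,l}\Theta_l\Phi_{k,b,l}'$, where the $\Theta_l$ are symmetric and*

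$$\sum_l\|\Theta_l\|^2\le Cn^{2G(\mathbf c,b)+5\eta}.$$

*Proof.* (i) The interval contains at most two gaps of length at least $2\omega_b$. Its levels therefore form at most three runs, each within one cluster, so there are at most $D$ of them.

Write these levels as $u_s=X_{k,s}/\omega_b-l$. Let $p_{l,i}$ be the coefficient vector of the polynomial $\prod_{s\ne i}(u-u_s)/(u_i-u_s)$. Then $\Phi_{k,b,l}\,p_{l,i}=e_i$, and the numerator has bounded coefficients.

If a gap of length at least $2\omega_b$ separates $s$ from $i$, then $|u_i-u_s|\ge2$. Otherwise consider the gap next to $s$ on the side of $i$. It belongs to the cluster of $i$ and has a grade $c\le b$. Its length is at least $2\omega_{c-\eta}$, so $|u_i-u_s|\ge n^{c-\eta-b}$. Different $s$ give different gaps. Since every factor in the asserted product is at least one, the bound follows.

(ii) The first bound follows from Lemma 1. For the second we may assume $B\ne0$, so that $\mathbf c$ has $q\ge1$ entries not exceeding $b$. Assign each pair $(i,j)$ with $B_{ij}\ne0$ to $l=\lfloor\min(X_{k,i},X_{k,j})/\omega_b\rfloor$. Let $\Theta_l=\sum B_{ij}\,p_{l,i}p_{l,j}'$, summed over the pairs assigned to $l$. By (i) these matrices represent $B$, and each sum has at most $D^2$ terms. There are at most $Cn^{1+\eta-|\mathbf c|}$ pairs in all. Hence $\sum_l\|\Theta_l\|^2\le Cn^z$, where

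$$z=1+\eta-|\mathbf c|+4\sum_{c\in\mathbf c,\ c\le b}(b-c+\eta)\le2G(\mathbf c,b)+\eta+1-q+4q\eta.$$

Finally, $1-q+4q\eta\le4\eta$ because $q\ge1$ and $\eta\le1/4$. □

**Proof of Theorem 1(b).** Take standard normal errors and the random signal

$$g(t)=\sum_{b\in\mathcal B}\tau_b\sum_{l\in\mathcal I_b^d}Z_{b,l}'\bigotimes_{k=1}^d\Psi(t_k/\omega_b-l_k),$$

where all coordinates of the $Z_{b,l}$ are independent random signs, independent of the grid. At each scale the supports have bounded overlap. By scaling, the Hölder norm of $g$ is $O(1/\log n)$, so $g\in\mathcal G$. Given the grid, $\mathbf g$ has covariance matrix

$$V=\sum_{b,l}\tau_b^2\,\Phi_{b,l}\Phi_{b,l}',\qquad \Phi_{b,l}=\bigotimes_k\Phi_{k,b,l_k}.$$

By Jensen's inequality, the conditional mean squared error of $Y'AY$, averaged over the signs, is at least

$$\{\operatorname{tr}(AV)\}^2+2\|A\|^2. \tag{15}$$

Fix a typical grid. For a grid point $\mathbf i$, let $\mathbf c$ be the concatenation of the types of its $d$ clusters, and let $a=a(\mathbf c)$. Call $\mathbf i$ *rare* if $v(a)\le\rho_+$. By Lemma 1 and (14), there are at most $Cn^{2\rho_++d\eta}$ rare points.

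For any other point, the definition of $\rho_+$ gives $\beta_+(a)\le\rho_+$. Take $b=a_r-\eta$ and $l_k=\lfloor X_{k,i_k}/\omega_b\rfloor$. The entries of $\mathbf c$ not exceeding $b$ are among $a_1,\ldots,a_m$. So Lemma 2(i) gives $e_{\mathbf i}=\Phi_{b,l}\,p$ with $\|p\|\le Cn^{ma_r-s_m}$. In the semidefinite order,

$$e_{\mathbf i}e_{\mathbf i}'\le\|p\|^2\,\Phi_{b,l}\Phi_{b,l}'\le Cn^{\beta_+(a)+3\alpha\eta}\,\tau_b^2\,\Phi_{b,l}\Phi_{b,l}'.$$

Each pair $(b,l)$ is used by at most $D^d$ points. The sum of $e_{\mathbf i}e_{\mathbf i}'$ over the points that are not rare is therefore at most $Cn^{\rho_++3\alpha\eta}V$.

If these points carry at least half of the trace of $A$, then $\operatorname{tr}(AV)\ge c_0n^{-\rho_+-3\alpha\eta}$. Otherwise the rare points do, and the Cauchy–Schwarz inequality gives $\|A\|^2\ge c_0n^{-2\rho_+-d\eta}$. Insert these bounds in (15), integrate over typical grids and take $J$ large. □

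**Proof of Theorem 3.** *Step 1: the prior.* Choose a smooth function $\chi$ supported in $[-1,1]$ with $\sum_{l\in\mathbb Z}\chi(x-l)^2=1$.

For every $S\subseteq\{1,\ldots,d\}$, $b\in\mathcal B$ and $l_S\in\mathcal I_b^S$, let $\Sigma_{S,b,l_S}$ be the identity matrix of order $D^{\#S}$ plus a random symmetric matrix. For $S=\emptyset$ there is one scalar for each $b$. All entries of the perturbations on and above the diagonal are independent, with density

$$x_0^{-1}\cos^2\{\pi x/(2x_0)\},\qquad |x|\le x_0=D^{-d}/2 .$$

All eigenvalues of $\Sigma_{S,b,l_S}$ then lie in $[1/2,3/2]$. Write $\Sigma$ for the whole family.

Let $\Theta$ be a non-random family of symmetric matrices of the same shapes, and let $\|\Theta\|^2$ be the sum of their squared norms. The square root of the above density has a square integrable derivative, and squared Hellinger distance is subadditive over independent coordinates. Hence the total variation distance between the laws satisfies

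$$\mathrm{TV}(\Sigma+\Theta,\Sigma)\le C\|\Theta\|. \tag{16}$$

Given $\Sigma$, draw independent vectors $Z_{S,b,l}\sim\mathcal N(0,\Sigma_{S,b,l_S})$ for $l\in\mathcal I_b^d$, where $l_S=(l_k)_{k\in S}$. Put

$$g(t)=\sum_{S,b}\tau_b\sum_{l\in\mathcal I_b^d}\Big\{Z_{S,b,l}'\bigotimes_{k\in S}\Psi(t_k/\omega_b-l_k)\Big\}\prod_{k\notin S}\chi(t_k/\omega_b-l_k).$$

This prior does not depend on the grid. It involves polynomially many normal coordinates, so their maximum modulus is $O_P(\sqrt{\log n})$. By scaling and bounded overlap, the Hölder norm of $g$ is $O_P(1/\sqrt{\log n})$. Thus $P(g\in\mathcal G)\to1$.

Let $\Gamma_{k,b}$ be the $n\times n$ matrix with entries $\sum_l\chi(X_{k,i}/\omega_b-l)\chi(X_{k,j}/\omega_b-l)$. Its diagonal entries equal one. Its other entries lie in $[-1,1]$ and vanish if $|X_{k,i}-X_{k,j}|\ge2\omega_b$. On a typical grid we can therefore write

$$\Gamma_{k,b}=I_n+\sum_{\mathbf c}B_{k,b,\mathbf c}, \tag{17}$$

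where $B_{k,b,\mathbf c}$ is a $(\mathbf c,b)$-matrix and the number of terms is bounded.

Given the grid and $\Sigma$, we have $Y\sim\mathcal N(0,\sigma^2I_N+\mathcal L(\Sigma))$, where

$$\mathcal L(\Sigma)=\sum_{S,b}\tau_b^2\Big\{\sum_{l_S}\Phi_{S,b,l_S}\Sigma_{S,b,l_S}\Phi_{S,b,l_S}'\Big\}\otimes\bigotimes_{k\notin S}\Gamma_{k,b},\qquad \Phi_{S,b,l_S}=\bigotimes_{k\in S}\Phi_{k,b,l_k}.$$

Here and below each Kronecker factor acts on its own coordinate. The map $\mathcal L$ is linear.

*Step 2: a decomposition of the identity.* Fix a typical grid, and put $\rho^*=\rho+(2\alpha+3d)\eta$. Call a symmetric matrix *absorbable* if it equals $\mathcal L(\Theta)+R$ with $\|\Theta\|+\|R\|\le Cn^{\rho^*}$. Sums and differences of boundedly many absorbable matrices are absorbable. We show that $I_N$ is absorbable, with a constant that does not depend on the typical grid.

Say that $b\in\mathcal B$ is *admissible* for a list $\mathbf c$ of non-negative grades if

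$$2\alpha(2-b)+G(\mathbf c,b)\le\rho+2\alpha\eta .$$

Let $b(\mathbf c)$ be the least admissible $b$, and put $b(\mathbf c)=1-\eta$ if there is none. The terms of $G$ are non-negative. Hence $b(\mathbf c)$ cannot decrease when entries are added to $\mathbf c$.

We claim that

$$d-|\mathbf c|\le2\rho\quad\text{if no }b\text{ is admissible for }\mathbf c. \tag{18}$$

Let $a=a(\mathbf c)$, and note that

$$\beta_j(a)=2\alpha(2-a_{j+1})+\sum_{k\le j}\{2(a_{j+1}-a_k)+a_k/2\}.$$

If $\beta_j(a)\le\rho$ for some $j\le m$, then $b=a_{j+1}-\eta$ is admissible, because the entries of $\mathbf c$ not exceeding $b$ are among $a_1,\ldots,a_j$. So if no $b$ is admissible, all $\beta_j(a)$ exceed $\rho$. Then (7) forces $v(a)\le\rho$, and (18) follows from (14).

Now let $S\subseteq\{1,\ldots,d\}$. For $k\in S$ let $\mathbf c_k$ be a type, and let $\mathbf c$ be the concatenation of these types. Let $B_k$ be a $(\mathbf c_k,b(\mathbf c))$-matrix for coordinate $k$. We prove by downward induction on $\#S$ that every matrix

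$$M=\bigotimes_{k\in S}B_k\otimes\bigotimes_{k\notin S}I_n \tag{19}$$

of this kind is absorbable. The case $S=\emptyset$ is the assertion about $I_N$.

Suppose first that no $b$ is admissible for $\mathbf c$. By Lemma 2(ii) and (18),

$$\|M\|^2\le Cn^{d+d\eta-|\mathbf c|}\le Cn^{2\rho+d\eta},$$

and we take $R=M$ and $\Theta=0$.

Otherwise $b=b(\mathbf c)$ is admissible. Represent each $B_k$ by matrices $\Theta_{k,l}$ as in Lemma 2(ii). Put $\Theta_{S,b,l_S}=\tau_b^{-2}\bigotimes_{k\in S}\Theta_{k,l_k}$, and set all other members of the family $\Theta$ equal to zero. Then

$$\mathcal L(\Theta)=\bigotimes_{k\in S}B_k\otimes\bigotimes_{k\notin S}\Gamma_{k,b},$$

$$\|\Theta\|\le C(\log n)^2\,n^{2\alpha(2-b)+G(\mathbf c,b)+5d\eta/2}\le Cn^{\rho^*}.$$

If $\#S=d$, then $\mathcal L(\Theta)=M$ and we are done. If not, insert (17) and expand. This writes $\mathcal L(\Theta)-M$ as a bounded sum of Kronecker products of the form (19). Each has a set $S'$ strictly containing $S$ and a list $\mathbf c'$ containing $\mathbf c$, and its factors in $S'$ are $(\mathbf c'_k,b)$-matrices. Since $b(\mathbf c')\ge b$, they are also $(\mathbf c'_k,b(\mathbf c'))$-matrices. These products are absorbable by the induction hypothesis, and therefore so is $M$.

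*Step 3: two variances.* Let $\delta=n^{-\rho^*-\eta}$. Let $P_0$ and $P_1$ be the laws of $(X,Y)$ when $g$ is drawn from the prior and $\sigma^2$ equals $1/2$ and $1/2+\delta$, respectively.

Fix a typical grid and write $I_N=\mathcal L(\Theta)+R$ as in Step 2. Here $\Theta$ and $R$ depend on the grid only. Under $P_1$, the covariance matrix of $Y$ given $\Sigma$ is

$$V=(\tfrac12+\delta)I_N+\mathcal L(\Sigma)=\tfrac12I_N+\mathcal L(\Sigma+\delta\Theta)+\delta R .$$

Since $V\ge I_N/2$, the eigenvalues $\mu_i$ of $-\delta V^{-1/2}RV^{-1/2}$ satisfy $\sum\mu_i^2\le4\delta^2\|R\|^2\le Cn^{-2\eta}$. In particular, $V-\delta R$ is positive definite. The Kullback–Leibler divergence of $\mathcal N(0,V-\delta R)$ from $\mathcal N(0,V)$ is

$$\tfrac12\sum_i\{\mu_i-\log(1+\mu_i)\}\le Cn^{-2\eta}.$$

By Pinsker's inequality, dropping $\delta R$ changes the law of $Y$ by at most $Cn^{-\eta}$ in total variation. By (16), replacing $\Sigma+\delta\Theta$ by $\Sigma$ in the resulting mixture changes it by at most $C\delta\|\Theta\|\le Cn^{-\eta}$. The mixture obtained in this way is the conditional law of $Y$ under $P_0$.

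The grid has the same law under $P_0$ and $P_1$, and it is typical with probability tending to one. Hence $\mathrm{TV}(P_0,P_1)\to0$. Conditioning the prior on $g\in\mathcal G$ changes both laws by $o(1)$. For any estimator, the probabilities of $|\hat\sigma^2-\sigma^2|\ge\delta/2$ under the two conditioned laws therefore sum to at least $1-o(1)$. For large $J$ we have $\delta/2\ge n^{-\rho-\epsilon}$, which proves the first assertion. The second follows by taking uniform densities and using Theorem 2. □

**Proof of Theorem 4.** For $\lambda\ge0$, let $s(\lambda)$ be the maximum of $s_r$ over those $a\in[0,1]^r$ with $\beta_j(a)\ge4\alpha-\lambda$ for all $j\le m$. Then $\rho$ is the largest $y\le4\alpha$ such that

$$2y\le d-r+s(4\alpha-y). \tag{20}$$

With $u_j=\lambda-\frac32s_j$, the constraints read $2(\alpha-j)a_{j+1}\le u_j$. They imply

$$u_{j+1}\ge u_j\Big\{1-\frac3{4(\alpha-j)}\Big\}.$$

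The factor in braces is non-negative for $j<m$, and also for $j=m$ if $\theta\ge3/4$. By induction $s_j\le w_j\lambda$, and hence

$$s_r\le w_j\lambda+r-j, \tag{21}$$

for $0\le j\le m$, and also for $j=r$ if $\theta\ge3/4$. If $\theta<3/4$, the last constraint $2\theta a_r+\frac32s_m\le\lambda$ gives

$$s_r\le\frac\lambda{2\theta},\qquad s_r\le\frac{2\lambda}3+1-\frac{4\theta}3. \tag{22}$$

We show that one of these bounds is always attained. Define recursively $a_{j+1}=\min[1,\,u_j/\{2(\alpha-j)\}]$.

Suppose that the value $1$ occurs, and that it first occurs at $a_{j+1}$. Then $u_{j+1}\ge2(\alpha-j)-3/2>2(\alpha-j-1)$. By induction all later entries equal $1$, so (21) is an equality for this $j$.

Suppose instead that the value $1$ never occurs. Then $s_r=w_r\lambda$, which settles the case $\theta\ge3/4$. If $\theta<3/4$ and $\lambda\le2\theta$, the vector $(0,\ldots,0,\lambda/(2\theta))$ attains the first bound in (22). If $\theta<3/4$ and $\lambda>2\theta$, the recursive vector has $u_m<2\theta<\lambda$. Multiply $a_1,\ldots,a_m$ by the factor in $(0,1)$ that makes $u_m=2\theta$, and put $a_r=1$. All constraints remain valid, and the second bound in (22) is attained.

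Thus $s(\lambda)$ is the minimum of the applicable bounds in (21) and (22). Inserting each of them in (20) and solving for $y$ gives the result. □
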